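# Sorting by Revision Distance: Sharp Guarantees for Softened Theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argamon-Engelson, Koppel and Walters proved that a softened propositional theory sorts examples by revision distance, provided that the theory is tree-structured and the softening parameter ε is sufficiently small. We replace both provisos by sharp conditions.

We allow every parity-definite theory. Softening orders two examples correctly whenever their distances differ by a factor greater than κ, an easily computed measure of sharing. Trees have κ = 1, as do many other theories when the examples are unproved. The factor κ cannot be lowered for softening. Unless P = NP, it cannot be lowered by any constant for any polynomial-time method.

We also determine how small ε must be. For trees with n ≥ 5 soft components we give a necessary and sufficient condition in closed form. The resulting threshold has order 3^(−n/3), and for fixed distances it is polynomial in 1/n.

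**Keywords:** flawed domain theories, softening, revision distance, network reliability, hardness of approximation

## 1. Introduction

A flawed domain theory can often be put to use without being repaired. One approach is to *soften* it: each doubtful component is treated as absent with a small probability ε, and examples are ranked by the resulting numerical value of the root (Koppel, Feldman, & Segre, 1994). Argamon-Engelson, Koppel, and Walters (2000), henceforth AKW, justify this ranking through *revision distance*, the number of deletions needed to change an example's class. Their Theorem 1 says that in a tree-structured theory the soft ranking agrees with revision distance for all sufficiently small ε.

This leaves two questions. Theories commonly use an intermediate proposition in several clauses, and the theorem does not cover them. The theorem is also proved by a limit argument, so it does not say whether a particular ε will do. AKW use ε = 0.1 and leave the relation between ε and theory size open.

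We answer both questions. Theorem 1 extends the guarantee to theories with shared propositions and gives explicit ranges of ε. Theorem 2 shows that the range is exact for trees and that the allowance made for sharing is exactly what softening needs. Theorem 3 shows that, in the worst case, no efficient method needs a smaller allowance.

Several of our tools come from earlier work. Parity-definite theories were introduced by Argamon-Engelson and Koppel (1998). Treating copies of a variable as independent is called dissociation by Gatterbauer and Suciu (2014). The cost obtained by charging for each copy is the additive heuristic of planning (Bonet & Geffner, 2001), and it is known to be exact on decomposable circuits (Darwiche, 2001). Our measure of sharing is a degree bound similar to that in the read-k circuits of Jukna (2022). Bounding a probability by disjoint cuts is a standard method in network reliability (Colbourn, 1988), and the rate 3^(n/3) arises from the product maximization familiar from Moon and Moser (1965).

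Computing revision distance includes the minimum monotone satisfying assignment problem. Its approximability has been studied in terms of circuit size, depth and solution weight (Dinur & Safra, 2004; Chlamtáč, Makarychev, & Vakilian, 2023; Guruswami et al., 2026). Bounded frequency was studied for the related label cut problem by Zhang and Fu (2016). We know of no earlier tight bound in terms of the number of occurrences of a variable. Ours uses the multi-prover idea of Feige (1998) and the selector argument of Selman (1979).

Section 2 fixes the definitions. Section 3 states the sorting theorem, and Section 4 states the matching lower bounds. Section 5 gives illustrations. The proofs are in the appendices.

## 2. Softening and sharing

### 2.1. Soft provedness

We use the NAND representation of AKW. An acyclic propositional theory Γ is a directed acyclic graph of *components*, all reachable from the root proposition r. The children of a proposition are its clauses, those of a clause are its antecedents, and the child of ¬P is P. Each appearance of a proposition is a separate component. Thus the clauses of a proposition that is used several times have several parents. For a tree-structured theory the graph is a tree.

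An example E assigns 0 or 1 to each primitive proposition, and hence to its appearances, which we call *leaves*. Any other component has value one minus the product of its children's values. A set H of components is *hard*, and the rest are *soft*. A soft component may be *deleted*, which fixes its value at 1. A deleted antecedent is thus true, and a deleted clause proves nothing.

Throughout, 0 < ε < 1 and q = 1 − ε. Put $\eta_k=\epsilon$ if k is soft and $\eta_k=0$ otherwise. The softening function is

$$
u_\epsilon^H(E,k,\Gamma)=\begin{cases}\eta_k+(1-\eta_k)E(k)&\text{if $k$ is a leaf,}\\ 1-(1-\eta_k)\prod_{j\text{ child of }k}u_\epsilon^H(E,j,\Gamma)&\text{otherwise.}\end{cases}
$$

We write $p_1(E)=u_\epsilon^H(E,r,\Gamma)$ and $p_0(E)=1-p_1(E)$.

### 2.2. Revision distance

For c ∈ {0,1}, let $d_c(E)$ be the least number of soft components whose deletion gives the root the value c, or ∞ if this is impossible. These are AKW's proof distance (c = 1) and refutation distance (c = 0). The revision distance is $D(E)=d_1(E)-d_0(E)$.

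Softening *sorts by revision distance* if $D(E')>D(E)$ always implies $p_1(E')<p_1(E)$. Since $d_1=\max(D,0)$ and $d_0=\max(-D,0)$, this is equivalent to

$$
d_c(E')>d_c(E)\ \Longrightarrow\ p_c(E')<p_c(E)\qquad(c=0,1). \tag{1}
$$

AKW's theorem is that (1) holds in trees for sufficiently small ε.

### 2.3. Measuring sharing

An *occurrence* of a component is a directed path to it from r. The *depth* of the occurrence is the length of the path. The *multiplicity* of a theory is the largest number of occurrences of any soft component.

A theory is *parity-definite* if, for each soft component, the depths of all its occurrences have the same parity. This holds for trees, and for every theory in which only primitive propositions are negated.

Multiplicity overstates the sharing that matters, since a single proof or refutation may not be able to use all occurrences together. For a component k and a soft component s, define

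$$
\mu_0(k,s)=\sum_{j\text{ child of }k}\mu_1(j,s),\qquad
\mu_1(k,s)=\max\Big(\mathbf 1_{k=s},\ \max_{j\text{ child of }k}\mu_0(j,s)\Big),
$$

where empty sums and maxima are 0. The *overlap* for the value c is

$$\kappa_c=\max\big(1,\ \max_s\mu_c(r,s)\big).$$

It is computable in polynomial time. By induction, $\mu_c(k,s)$ is at most the number of paths from k to s. So multiplicity at most κ, for κ ≥ 1, implies $\kappa_c\le\kappa$, and trees have $\kappa_0=\kappa_1=1$.

## 3. The sorting theorem

### 3.1. Two problems with soft sorting

The first problem is that softening charges repeatedly for one deletion. Consider the clauses r ← y, z; y ← x; z ← x; x ← f, where f is false and is the only soft component. One deletion proves r, but its soft value is ε². An example that really needs two deletions can receive the same value.

The second problem is that many expensive revisions can outweigh one cheap revision. An example that needs b deletions, with three choices for each, has soft value about $(3\epsilon)^b$. This exceeds $\epsilon^{b-1}$ unless ε is exponentially small in b.

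The theorem below shows that, for parity-definite theories, allowing for these two effects is enough.

### 3.2. The guarantee

Write $[t]=1+q+\dots+q^{t-1}$, so that $[2]=2-\epsilon$ and $[3]=3-3\epsilon+\epsilon^2$. For n ≥ 5 put

$$
M_n(\epsilon)=\begin{cases}[3]^{k}&n=3k,\\ [2]^2[3]^{k-1}&n=3k+1,\\ [2][3]^{k}&n=3k+2.\end{cases}
$$

Let $\epsilon_n$ be the least positive solution of $\epsilon M_n(\epsilon)=1$. Lemma 4 shows that $\epsilon_n>3^{-n/3}$ and $\epsilon_n\sim1/M_n(0)$.

**Theorem 1.** *Let Γ be parity-definite, with at most n occurrences of soft components. Let c ∈ {0,1}, and let E and E′ be examples with*

$$d_c(E')>\kappa_c\,d_c(E).$$

*Write $a=d_c(E)$. Then $p_c(E')<p_c(E)$ under either of the following conditions:*

1. *$n\ge5$ and $\epsilon<\epsilon_n$;*
2. *for some integer b with $\kappa_ca<b\le\min(d_c(E'),n)$,*

$$\epsilon<\min\Big\{(b/n)^{b/(b-\kappa_ca)},\ \frac b{2n}\Big\}.$$

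*If $d_c(E')=\infty$, no condition on ε is needed.*

For a tree, n can be taken to be the number of soft components, and we recover AKW's theorem with an explicit range of ε.

The implication (1) also holds without loss whenever $\kappa_c=1$. Suppose, for instance, that only primitives are negated and that no clause has two antecedents leading to the same soft component. Then $\kappa_1=1$, so all unproved examples are sorted by revision distance. Such a theory can have exponentially large multiplicity.

## 4. Sharpness

### 4.1. The limits of softening

For 1 ≤ b ≤ m, let F(m,b) be the maximum of $\prod_{i=1}^b(1-q^{n_i})$ over positive integers $n_i$ with sum m. Since $1-q^t$ is log-concave in t, the maximum is attained when the $n_i$ differ by at most one.

**Theorem 2.**

*(a) Let n ≥ 5. Softening sorts by revision distance in every tree-structured theory with n soft components if and only if $\epsilon<\epsilon_n$.*

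*(b) Let 0 ≤ a < b ≤ n and c ∈ {0,1}. The inequality $p_c(E')<p_c(E)$ holds in every tree-structured theory with n soft components, for all examples with $d_c(E)=a$ and $d_c(E')=b$, if and only if*

$$F(m,b)<\epsilon^aq^{\,n-m}\qquad\text{for all integers }m\text{ with }b\le m\le n.$$

*(c) Let κ ≥ 1 and 1 ≤ a < b be integers. If b ≤ κa, some negation-free theory of multiplicity κ has examples with $d_1(E)=a$, $d_1(E')=b$ and $p_1(E')\ge p_1(E)$ for every ε. If b > κa, then for these fixed distances and overlap κ, condition 2 of Theorem 1 is best possible up to a factor 1 + o(1) as n → ∞.*

### 4.2. The limits of any efficient method

One might hope that a method which tracks shared components could close the gap κ. The next theorem rules this out. It also shows that parity-definiteness cannot simply be dropped.

**Theorem 3.** *Assume P ≠ NP. No polynomial-time algorithm, given Γ, H and two unproved examples, always identifies the example with the smaller revision distance in either of the following settings.*

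*(a) Γ is negation-free with multiplicity at most κ, and one distance is more than κ − δ times the other. Here κ ≥ 2 is any fixed integer and 0 < δ < 1 is any fixed constant.*

*(b) Γ has multiplicity at most 2 but need not be parity-definite, and exactly one of the distances is finite.*

With δ = 0, softening solves problem (a) in polynomial time. Take $n=\max(5,\kappa|\Gamma|)$ and $\epsilon=2^{-n}$, and apply Theorem 1. By Lemma 1 all soft values are multiples of $2^{-n^2}$, so they can be computed exactly. Softening therefore attains the optimal gap among polynomial-time methods at every fixed multiplicity.

## 5. Illustrations

### 5.1. The choice ε = 0.1

The first few thresholds, rounded, are as follows.

| n | 5 | 6 | 7 | 8 |
|---|---|---|---|---|
| $\epsilon_n$ | 0.245 | 0.152 | 0.103 | 0.066 |

Indeed $M_7(0.1)=9.7831$ and $M_8(0.1)>13.9$. So ε = 0.1 sorts by revision distance in every tree with at most seven soft components, and fails in some tree with eight. Merely separating proved from unproved examples is easier. By Corollary 1, it is guaranteed up to thirteen soft occurrences.

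### 5.2. A chess theory with shared propositions

Consider AKW's theory Chess-2 (their figure 7), with its low-level propositions regarded as primitive and H empty. It is not tree-structured: `king-attack-king` is used three times, and `rook-attack-king` and `king-not-b-file` twice each.

However, no clause has two antecedents leading to a common component. The recursion gives $\kappa_1=1$ and $\kappa_0=4$. In the range of Theorem 1, therefore, all unproved examples are sorted by revision distance. Proved examples are ordered correctly whenever their refutation distances differ by a factor greater than four.

### 5.3. Theories without hardening

Exponentially small ε may be needed even when H is empty. Take the clauses $r\leftarrow\neg s_i,\neg s_i'$ for 1 ≤ i ≤ b and $r\leftarrow t_j$ for 1 ≤ j < b. This tree has 7b − 1 components. Let E make every primitive true and E′ make every primitive false. Then $d_0(E)=b-1$ and $d_0(E')=b$, while

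$$
p_0(E)=q(1-q\epsilon^2)^b\epsilon^{b-1},\qquad
p_0(E')=q\,\epsilon^b(1+2q^2-q^3\epsilon)^b(1-q\epsilon)^{b-1}.
$$

For ε ≤ 0.1, the ratio $p_0(E')/p_0(E)$ is at least $\epsilon\,(2.5)^b(0.9)^{b-1}\ge\epsilon2^b$. So sorting fails whenever $2^{-b}\le\epsilon\le0.1$.

## 6. Conclusions

The agreement between soft provedness and revision distance extends to all parity-definite theories, at a cost measured by overlap. Unless P = NP, no efficient method has a smaller worst-case cost. For trees, the admissible values of ε are now known exactly.

These results concern worst-case ordering. They do not say that the smallest ε gives the best accuracy, since a larger value may usefully reward an example that has many possible revisions. Two quantitative questions remain: the exact threshold at finite n for each overlap κ ≥ 2, and the exact threshold when H must be empty.

## Appendix A: Soft values and revision distance

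**Definition 1.** The *unfolding* of Γ is the tree of all occurrences, in which the children of a path are its one-edge extensions. An occurrence is soft if its component is. In the unfolding, soft occurrences may be deleted individually. Let $\hat d_c(E)$ be the least number of such deletions that gives the root the value c.

Deleting a set of components from Γ has the same effect as deleting all their occurrences from the unfolding.

**Definition 2.** A soft occurrence is *1-helpful* if its depth is even, and *0-helpful* if its depth is odd.

Each value is a nonincreasing function of the children's values, and deletion cannot lower the value of the deleted occurrence. This gives the following *monotonicity* property. If the root has value c, it keeps that value when further c-helpful occurrences are deleted, or when deleted occurrences that are not c-helpful are restored.

The first lemma is AKW's Lemma 1, applied to the unfolding.

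**Lemma 1.** *Delete each soft occurrence independently with probability ε. Then every occurrence of k has expected value $u^H_\epsilon(E,k,\Gamma)$. In particular, the root has value c with probability $p_c(E)$.*

**Proof:** The claim is immediate at leaves. Elsewhere, the deletion of an occurrence and the values of its children are independent, so the expectations satisfy the recursion that defines $u^H_\epsilon$. □

**Lemma 2.** *If Γ is parity-definite, then $d_c(E)\le\hat d_c(E)\le\kappa_cd_c(E)$.*

**Proof:** Suppose $\hat d_c(E)$ is finite, and take a smallest set of occurrences whose deletion gives the root the value c. By monotonicity its members are c-helpful. Let S be the set of their components. By parity-definiteness all occurrences of S are c-helpful, so deleting all of them still gives the value c. Hence $d_c(E)\le|S|\le\hat d_c(E)$.

Now suppose $d_c(E)$ is finite. Let S attain it, and let X be the set of all occurrences of S. We prove the following claim by induction from the leaves.

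> If an occurrence v of k has value z when X is deleted, then some $X_v\subseteq X$ in the subtree of v gives v the value z on its own, and contains at most $\mu_z(k,s)$ occurrences of each soft component s.

If v ∈ X, then z = 1 and we take $X_v=\{v\}$. If v is an undeleted leaf, take the empty set. In the remaining cases, if z = 1 then some child w has value 0, and we take $X_v=X_w$. If z = 0 then all children have value 1, and we take the union of their sets. These sets lie in disjoint subtrees, so the union still gives each child the value 1. In each case the count follows from the definition of μ.

At the root we obtain $\hat d_c(E)\le\sum_{s\in S}\mu_c(r,s)\le\kappa_c|S|$. □

**Lemma 3.** *Let Γ be any theory with at most n soft occurrences, of which exactly m are c-helpful.*

*(a) If $\hat d_c(E)\le A<\infty$, then $p_c(E)\ge\epsilon^Aq^{n-m}$.*

*(b) If b is an integer with $1\le b\le\hat d_c(E)$, then $p_c(E)\le\prod_{i=1}^b(1-q^{n_i})$ for some nonnegative integers $n_i$ with sum at most m.*

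**Proof:** (a) Take a smallest set of occurrences whose deletion gives the value c. Its members are c-helpful. With probability at least $\epsilon^Aq^{n-m}$, all of them are deleted and no occurrence that is not c-helpful is deleted. The root then has value c by monotonicity.

(b) Call a set of soft occurrences in the subtree of v *(v,z)-forcing* if deleting exactly that set gives v the value z. Let $\delta_z(v)$ be the least size of such a set, or ∞ if there is none. We prove the following claim.

> For every integer b with $0\le b\le\delta_z(v)$, there are pairwise disjoint sets $B_1,\dots,B_b$ of soft occurrences in the subtree of v, each meeting every (v,z)-forcing set. Their members lie at even distance from v if z = 1, and at odd distance if z = 0.

If b = 0 there is nothing to prove, and if $\delta_z(v)=\infty$ then empty sets suffice. Assume that neither holds.

*Base case.* If v is a leaf, it must be soft and false, with z = b = 1. Take $B_1=\{v\}$.

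*Inductive step, z = 0.* A set is forcing exactly when it omits v and restricts to a (w,1)-forcing set for every child w. Thus $\delta_0(v)=\sum_w\delta_1(w)$. Write $b=\sum_wb_w$ with $0\le b_w\le\delta_1(w)$, and take $b_w$ sets from each child w.

*Inductive step, z = 1.* A set is forcing exactly when it contains v or restricts to a (w,0)-forcing set for some child w. Thus $b\le\delta_0(w)$ for every child. Let $B_i$ be the union of the i-th sets of the children. If v is soft, then b = 1, and we add v to $B_1$.

In both steps the sets are disjoint and have the required parity, so the claim holds.

Apply it at the root with z = c. The $B_i$ are disjoint sets of c-helpful occurrences, and the root can have value c only if each of them suffers a deletion. These b events are independent. Take $n_i=|B_i|$ and use Lemma 1. □

**Lemma 4.** *Let n ≥ 5.*

*(a) $\epsilon M_n(\epsilon)<1$ if and only if $\epsilon<\epsilon_n$, and in that case $q^2+q^3>1$. Moreover, $\epsilon_n>3^{-n/3}$ and $\epsilon_nM_n(0)\to1$.*

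*(b) Suppose $q^2+q^3\ge1$. If $n_1,\dots,n_b\ge1$ and $h\ge0$ are integers with $h+\sum_in_i\le n$, then $q^{-h}\prod_i[n_i]\le M_n(\epsilon)$.*

**Proof:** (a) Expanding gives

$$\epsilon M_5(\epsilon)=1+q(1-q^2-q^3).$$

So $\epsilon_5$ is the point where $q^2+q^3=1$, and $\epsilon_5<1/4$. Since $[2]\le[3]\le[2]^2$, the quantity $M_n$ is nondecreasing in n. Hence $\epsilon M_n(\epsilon)\ge1$ for all $\epsilon\ge\epsilon_5$.

On $(0,\epsilon_5]$, the functions log ε, log[2] and log[3] are concave. For the last of these, the second derivative has the sign of $-2\epsilon^2+6\epsilon-3$, which is negative there. Thus $\log(\epsilon M_n)$ is concave, tends to −∞ at 0, and is nonnegative at $\epsilon_5$. Within this range it is therefore nonnegative exactly on $[\epsilon_n,\epsilon_5]$. This proves the first sentence.

Next, $M_n(\epsilon)<M_n(0)\le3^{n/3}$ gives $\epsilon_n>3^{-n/3}$. Also $\epsilon_n=1/M_n(\epsilon_n)\le1/M_n(\epsilon_5)$, so $n\epsilon_n\to0$. The limit now follows from $q^nM_n(0)\le M_n(\epsilon)\le M_n(0)$.

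(b) Give the factor [t] weight t and the factor $q^{-1}$ weight 1. Pad the product with factors [1] = 1 until its total weight is n. We make replacements that preserve weight and do not decrease the product.

For t ≥ 4 we have

$$[2][t-2]-[t]=q+\dots+q^{t-3}-q^{t-1}\ge0.$$

Also $[1]\le q^{-1}$. So we may assume that every factor is $q^{-1}$, [2] or [3]. On expansion, each of the four inequalities

$$
q^{-2}\le[2],\qquad q^{-1}[2]\le[3],\qquad q^{-1}[3]\le[2]^2,\qquad[2]^3\le[3]^2
$$

is equivalent to $q^2+q^3\ge1$. The first three remove all factors $q^{-1}$. The fourth leaves at most two factors [2], and their number is then determined by n modulo 3. The resulting product is $M_n(\epsilon)$. □

**Proof of Theorem 1:** Put $A=\kappa_ca$, which is finite. Let m be the number of c-helpful occurrences, and let h = n − m. Lemmas 2 and 3(a) give

$$p_c(E)\ge\epsilon^Aq^h>0,\qquad \hat d_c(E')\ge d_c(E')>A.$$

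If $d_c(E')=\infty$, then $p_c(E')=0$ by Lemma 1. The conclusion holds whenever $p_c(E')=0$, so assume $p_c(E')>0$. The integers $n_i$ that Lemma 3(b) supplies for E′ are then positive.

*Condition 1.* Apply Lemma 3(b) with b = A + 1. Since $1-q^t=\epsilon[t]$, Lemma 4 gives

$$\frac{p_c(E')}{p_c(E)}\le\epsilon\,q^{-h}\prod_i[n_i]\le\epsilon M_n(\epsilon)<1.$$

*Condition 2.* Apply Lemma 3(b) with the given b. Using $1-q^t\le t\epsilon$ and the arithmetic–geometric mean inequality, we get $p_c(E')\le(m\epsilon/b)^b$. Since $\epsilon<b/(2n)\le1/2$,

$$(m/n)^b\le e^{-bh/n}\le e^{-2\epsilon h}\le q^h.$$

Finally $\epsilon^{b-A}<(b/n)^b$, and therefore

$$p_c(E')\le(n\epsilon/b)^bq^h<\epsilon^Aq^h\le p_c(E).\qquad\square$$

In the constructions below, underlined antecedents are soft, and everything else is hard unless stated otherwise. An example is given by its set of true primitives.

**Proof of Theorem 2:** Sufficiency in (a) is Theorem 1. Sufficiency in (b) follows from Lemma 3, since a tree is its own unfolding and $d_c(E')=b$ implies that there are at least b c-helpful components.

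For necessity, take 0 ≤ a < b and positive integers $n_1,\dots,n_b$ with sum m ≤ n. Consider the tree-structured theory

$$
\begin{aligned}
r&\leftarrow g_1,\dots,g_b,z_1,\dots,z_{n-m}\\
g_i&\leftarrow\underline{f_{i1}}&&(1\le i\le b)\\
g_i&\leftarrow\underline{f_{ij}},\,w'&&(1\le i\le b,\ 2\le j\le n_i)\\
g_i&\leftarrow w&&(a<i\le b)\\
z_j&\leftarrow w'&&(1\le j\le n-m)\\
z_j&\leftarrow w&&(1\le j\le n-m;\text{ these clauses are soft}).
\end{aligned}
$$

It has n soft components. For E′ = {w′}, the root is proved exactly when some $f_{ij}$ is deleted for each i. For E = {w}, it is proved exactly when $f_{11},\dots,f_{a1}$ are deleted and no soft clause is deleted. Hence

$$
d_1(E')=b,\quad p_1(E')=\prod_i(1-q^{n_i}),\qquad d_1(E)=a,\quad p_1(E)=\epsilon^aq^{n-m}.
$$

Choosing the $n_i$ to attain F(m,b) proves necessity in (b) for c = 1. For c = 0, add a new root with the clause $r'\leftarrow\neg r$, making all new components hard.

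For (a), take m = n, let the $n_i$ be the twos and threes that define $M_n$, and put a = b − 1. Then $p_1(E')/p_1(E)=\epsilon M_n(\epsilon)$. By Lemma 4(a), this is at least 1 whenever $\epsilon\ge\epsilon_n$.

For (c), take m ≥ b and integers $n_i$ attaining F(m,b). Use the theory

$$
\begin{aligned}
r&\leftarrow w',g_1,\dots,g_b\\
g_i&\leftarrow\underline{f_{ij}}&&(1\le i\le b,\ 1\le j\le n_i)\\
r&\leftarrow w,y_{11},\dots,y_{a\kappa}\\
y_{ij}&\leftarrow x_i&&(1\le i\le a,\ 1\le j\le\kappa)\\
x_i&\leftarrow\underline{e_i}&&(1\le i\le a).
\end{aligned}
$$

Its multiplicity and its overlap $\kappa_1$ both equal κ, and it has n = m + κa soft occurrences. The examples E = {w} and E′ = {w′} have proof distances a and b, and soft values $\epsilon^{\kappa a}$ and F(m,b).

If b ≤ κa, take m = b. Then $F(m,b)=\epsilon^b\ge\epsilon^{\kappa a}$ for every ε.

If b > κa, fix γ > 0 and put $\epsilon=(1+\gamma)(b/n)^{b/(b-\kappa a)}$. The exponent exceeds 1. Hence nε → 0, and for large n the first term is the smaller one in condition 2. Moreover,

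$$F(n-\kappa a,b)\sim(n\epsilon/b)^b=(1+\gamma)^{b-\kappa a}\epsilon^{\kappa a}.$$

The order is therefore wrong for all large n. □

AKW deduce from their theorem that, for small ε, a softened tree classifies perfectly if the theory is correct, or correct apart from a spurious soft clause r ←. Both statements extend to all theories, with a sharp range of ε.

**Corollary 1** (*Perfect and pseudo-perfect theories*). *Let Γ be any theory with at most n soft occurrences, where n ≥ 1. If*

$$q^{\lfloor n/2\rfloor}+q^{\lceil n/2\rceil}>1,$$

*then every example proved in Γ has a larger soft value than every example unproved in Γ. The same two classes remain separated if a soft clause r ← is added. The condition holds whenever $\epsilon<1-4^{-1/n}$, and it cannot be weakened even for trees.*

**Proof:** Let m be the number of 1-helpful occurrences. By Lemma 3, proved examples have $p_1\ge q^{n-m}$ and unproved examples have $p_1\le1-q^m$. By convexity,

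$$q^m+q^{n-m}\ge q^{\lfloor n/2\rfloor}+q^{\lceil n/2\rceil}\ge2q^{n/2}.$$

This gives both the separation and the stated range of ε. The added clause multiplies every $p_0$ by ε, so it preserves the order. Necessity is Theorem 2(b) with a = 0, b = 1 and m = ⌈n/2⌉. □

## Appendix B: Hardness of comparing revision distances

We use the following consequence of the PCP theorem (Arora et al., 1998) and parallel repetition (Raz, 1998). For the regular form, see Feige (1998).

**Label Cover theorem.** *For every η > 0 there are finite sets L and R, an integer Δ, and a polynomial-time reduction as follows. It maps a CNF formula φ to a nonempty bipartite multigraph with sides U and W, in which every vertex of W has degree Δ and each edge e carries a map $\pi_e:L\to R$. A labelling ℓ of U by L and of W by R satisfies e = (u,w) if $\pi_e(\ell(u))=\ell(w)$. If φ is satisfiable, some labelling satisfies all edges. Otherwise, no labelling satisfies more than an η fraction of them.*

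**Lemma 5.** *Fix an integer κ ≥ 2 and δ > 0. From φ one can construct in polynomial time a negation-free theory $\Gamma_\varphi$ of multiplicity at most κ, and a polynomially bounded integer t ≥ 1, with the following properties. The example with no true primitives is unproved. Its proof distance is at most t if φ is satisfiable, and exceeds (κ − δ)t otherwise.*

**Proof:** Choose η with $\binom\kappa2\eta<\delta$ and apply the Label Cover theorem. A *test* τ is an ordered tuple $(e_1,\dots,e_\kappa)$ of edges at a common vertex of W, with repetition allowed. There are $t=|W|\Delta^\kappa$ tests. Let u(τ,i) be the endpoint of $e_i$ in U. Call $\alpha\in L^\kappa$ *consistent* for τ if the values $\pi_{e_i}(\alpha_i)$ are all equal.

The theory has root ρ and the following clauses:

- one clause for ρ, whose antecedents are all the $y_u$ with u ∈ U;
- for each u ∈ U and λ ∈ L, a clause for $y_u$ whose antecedents are all the $z_{\tau,i,\lambda}$ with u(τ,i) = u;
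- for each τ, each α consistent for τ, and each i, the clause $z_{\tau,i,\alpha_i}\leftarrow x_{\tau,\alpha}$;
- for each τ and each α consistent for τ, the clause $x_{\tau,\alpha}\leftarrow\underline{f_{\tau,\alpha}}$.

A proposition $z_{\tau,i,\lambda}$ with no clause is false. Each y and each z is used once, and each x is used κ times. So every soft component has κ occurrences. Without deletions all the z are false, and so is ρ.

Suppose a labelling ℓ satisfies every edge. For each τ, the tuple α given by $\alpha_i=\ell(u(\tau,i))$ is consistent. Deleting these t antecedents $f_{\tau,\alpha}$ proves every $y_u$, and hence ρ.

Now suppose φ is unsatisfiable, and that deleting a set S proves ρ. For each u, choose a label ℓ(u) whose clause for $y_u$ is then satisfied. For a test τ, put $v_i=\pi_{e_i}(\ell(u(\tau,i)))$. For each i, the set S contains some $f_{\tau,\alpha}$ with $\alpha_i=\ell(u(\tau,i))$, and the common projection of this α is $v_i$. Different values $v_i$ therefore require different members of S. So the number of members of S belonging to τ is at least

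$$|\{v_1,\dots,v_\kappa\}|\ \ge\ \kappa-|\{(i,j):i<j,\ v_i=v_j\}|.$$

Let $P_w(v)$ be the fraction of edges e = (u,w) at w with $\pi_e(\ell(u))=v$. For a uniformly random test and fixed i < j,

$$\Pr[v_i=v_j]=\mathbb E_w\sum_vP_w(v)^2\le\mathbb E_w\max_vP_w(v)\le\eta.$$

The last step holds because labelling each w by a most frequent value satisfies a fraction $\mathbb E_w\max_vP_w(v)$ of the edges. Summing over tests gives $|S|\ge t\big(\kappa-\binom\kappa2\eta\big)>(\kappa-\delta)t$. □

**Proof of Theorem 3:** A *selector* is a polynomial-time algorithm that returns one of two given CNF formulas, and returns a satisfiable one whenever there is one. A selector implies P = NP (Selman, 1979): repeatedly select between the two restrictions of a variable, and check the final assignment.

We obtain a selector from each supposed algorithm. Only the case in which exactly one formula is satisfiable matters. In the other cases either answer is acceptable, and the algorithm can be stopped at its time bound.

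(a) Given $\varphi_1$ and $\varphi_2$, apply Lemma 5 to each, obtaining integers $t_1$ and $t_2$. Take $t_2$ disjoint copies of $\Gamma_{\varphi_1}$ and $t_1$ disjoint copies of $\Gamma_{\varphi_2}$. Give a new root r two clauses. The body of the i-th consists of a new primitive $w_i$ and the roots of all copies of $\Gamma_{\varphi_i}$. All new components are hard, and the multiplicity remains at most κ.

The example $E_i=\{w_i\}$ is unproved. Its distance is at most $t_1t_2$ if $\varphi_i$ is satisfiable, and exceeds $(\kappa-\delta)t_1t_2$ otherwise. When exactly one formula is satisfiable, the promise in (a) holds and the smaller distance identifies that formula.

(b) We use a multiplicity-two variant of the satisfiability reduction of Argamon-Engelson and Koppel (1998). For each pair consisting of a positive position o and a negative position o′ of the same variable in φ, introduce the clause $x_{o,o'}\leftarrow\underline{f_{o,o'}}$.

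For each clause C of φ and each literal position in C, introduce a clause with head $y_C$. For a positive position o, its body consists of all the $x_{o,o'}$. For a negative position o′, its body consists of all the $\neg x_{o,o'}$. The root has one clause, whose antecedents are $\underline{f_0}$ and all the $y_C$. The multiplicity is at most two.

The example with no true primitives is unproved, and deletions can give the x's arbitrary truth values. All the $y_C$ can be made true exactly when one can choose a literal from every clause of φ without choosing a complementary pair. Thus the proof distance is finite exactly when φ is satisfiable. Joining two such theories as in (a), with one copy of each, yields a selector. □

## References

Argamon-Engelson, S. & Koppel, M. (1998). Tractability of theory patching. *Journal of Artificial Intelligence Research, 8*, 39–65.

Argamon-Engelson, S., Koppel, M., & Walters, H. (2000). Maximizing theory accuracy through selective reinterpretation. *Machine Learning, 41*, 123–152.

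Arora, S., Lund, C., Motwani, R., Sudan, M., & Szegedy, M. (1998). Proof verification and the hardness of approximation problems. *Journal of the ACM, 45*, 501–555.

Bonet, B. & Geffner, H. (2001). Planning as heuristic search. *Artificial Intelligence, 129*, 5–33.

Chlamtáč, E., Makarychev, Y., & Vakilian, A. (2023). Approximating red-blue set cover and minimum monotone satisfying assignment. In *Proceedings of APPROX/RANDOM*. arXiv:2302.00213.

Colbourn, C. J. (1988). Edge-packings of graphs and network reliability. *Discrete Mathematics, 72*, 49–61.

Darwiche, A. (2001). Decomposable negation normal form. *Journal of the ACM, 48*, 608–647.

Dinur, I. & Safra, S. (2004). On the hardness of approximating label-cover. *Information Processing Letters, 89*, 247–254.

Feige, U. (1998). A threshold of ln n for approximating set cover. *Journal of the ACM, 45*, 634–652.

Gatterbauer, W. & Suciu, D. (2014). Oblivious bounds on the probability of Boolean functions. *ACM Transactions on Database Systems, 39*(1). arXiv:1409.6052.

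Guruswami, V., Lin, B., Ren, X., & Zheng, X. (2026). On the approximability of parameterized minimum monotone satisfying assignment. arXiv:2607.06852.

Jukna, S. (2022). Notes on Boolean read-k and multilinear circuits. *Electronic Colloquium on Computational Complexity*, TR22-094.

Koppel, M., Feldman, R., & Segre, A. (1994). Getting the most from a flawed theory. In *Proceedings of the International Conference on Machine Learning* (pp. 139–147).

Moon, J. W. & Moser, L. (1965). On cliques in graphs. *Israel Journal of Mathematics, 3*, 23–28.

Raz, R. (1998). A parallel repetition theorem. *SIAM Journal on Computing, 27*, 763–803.

Selman, A. L. (1979). P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. *Mathematical Systems Theory, 13*, 55–65.

Zhang, P. & Fu, B. (2016). The label cut problem with respect to path length and label frequency. *Theoretical Computer Science, 648*, 72–83.
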